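# On a Short Proof of the Steady-State Error Formula for the LMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The delay and extrapolate method estimates the misalignment of an adaptive filter from a few coefficients whose true values are known. Wu, Jalali and Nuzman justified it for the least mean squares (LMS) algorithm by finding the limit of the squared error matrix, for inputs with i.i.d. entries and for correlated Gaussian inputs. In this paper, we give one short proof of both of their theorems, over the full range of learning rates. The update of the error matrix preserves the positive semidefinite order, so the one-line calculation that verifies the fixed point also proves convergence to it. No eigenvalue of the update has to be located, and the off-diagonal entries need no separate treatment. The proof also gives a finite-time bound on the accuracy of the estimator in expectation.**

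## I. Introduction

Adaptive filters, such as those used in echo cancellation, often set their learning rate from an estimate of the distance between the current coefficients $\mathbf w_t$ and the true response $\mathbf w^*$. The delay and extrapolate method [2] supplies such an estimate, provided that the error is shared about equally among the coefficients. Wu, Jalali and Nuzman [1] examined this premise for the LMS algorithm through the matrix $\mathbf U_t=\mathrm E[(\mathbf w_t-\mathbf w^*)(\mathbf w_t-\mathbf w^*)^T]$. Their main results give the exact recursion for $\mathbf U_t$ and its limit, for every learning rate below a critical value.

For Gaussian inputs, the critical value goes back to Horowitz and Senne [3] and Feuer and Weinstein [4], who studied the roots of a characteristic equation. Foley and Boland [5] replaced that study by a theorem of Gantmacher. The stationary covariance also appears in work on stochastic gradient descent (SGD) [6]. The shortest earlier convergence proof known to us is that of Valeyre [7]. Like the proof in [1], it extracts a linear system for the diagonal of $\mathbf U_t$ in the eigenbasis of the input covariance, bounds the spectrum of that system from both sides, and then solves for the fixed point. The off-diagonal entries require a further argument.

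The purpose of this paper is to show that, of these calculations, only the one for the fixed point is needed. With input covariance $\mathbf R$, learning rate $\mu$ and noise variance $\sigma_z^2$, the recursion reads $\mathbf U_{t+1}=\mathcal T(\mathbf U_t)+\mu^2\sigma_z^2\mathbf R$, where $\mathcal T$ is linear and order preserving. The claimed limit is a multiple of a positive definite matrix $\mathbf P$, and it is a fixed point because $\mathbf P-\mathcal T(\mathbf P)$ is a positive multiple of $\mathbf R$. This same identity says that $\mathcal T$ shrinks $\mathbf P$. The powers of $\mathcal T$ therefore send everything between $-\mathbf P$ and $\mathbf P$ to zero.

The principle in the last step is classical. It is the elementary direction of the Lyapunov–Stein criterion for positive operators (see Schneider [8]), and we prove it where it is used. The operator description of LMS appears in [9], and order preservation is used to bound the SGD covariance in [10], [11], under more restrictive conditions on the learning rate. Our contribution is to apply the principle with the exact limit as the test matrix, which reaches the critical learning rate and removes the spectral analysis. The theorems themselves are not new.

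Section II fixes the model. Section III states the two theorems and what else the proof yields, and Section IV applies this to delay and extrapolate. Section V concludes. The whole proof of both theorems is in Appendix A. Appendices B and C prove the supplementary statements, and Appendix D compares the proof with earlier ones.

## II. Background

### A. System model and the LMS algorithm

We use the block model of [1]. The observations are $y_t=\mathbf x_t^T\mathbf w^*+z_t$, where the inputs $\mathbf x_t\in\mathbb R^L$ are i.i.d. with mean zero and covariance $\mathbf R$. The noise samples $z_t$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma_z^2\ge0$. They need not be Gaussian.

For a learning rate $\mu>0$, the LMS update is $\mathbf w_{t+1}=\mathbf w_t+\mu(y_t-\mathbf x_t^T\mathbf w_t)\mathbf x_t$. The error $\mathbf e_t=\mathbf w_t-\mathbf w^*$ thus obeys

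$$\mathbf e_{t+1}=(I-\mu\mathbf x_t\mathbf x_t^T)\mathbf e_t+\mu z_t\mathbf x_t. \tag{1}$$

The initial error may be fixed, or random and independent of the data with $\mathrm E\|\mathbf e_0\|^2<\infty$. In either case $\mathbf e_t$, $\mathbf x_t$ and $z_t$ are independent. We study $\mathbf U_t=\mathrm E[\mathbf e_t\mathbf e_t^T]$.

For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite, and $\mathbf A\prec\mathbf B$ that it is positive definite. We write $\mathrm{diag}(\mathbf A)$ for $\mathbf A$ with its off-diagonal entries set to zero. The eigenvalues of $\mathbf R$ are $\lambda_1,\dots,\lambda_L$, and the largest is $\lambda_{\max}$.

### B. Delay-and-extrapolate estimator

Let $L=L_1+L_2$, and suppose that an artificial delay makes the first $L_1$ entries of $\mathbf w^*$ zero. Split $\mathbf e_t$ accordingly into an observable part $\mathbf e_{t,1}$ and an unknown part $\mathbf e_{t,2}$. The misalignment and its estimate are

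$$\Delta_t=\|\mathbf e_{t,2}\|^2,\qquad \hat\Delta_t=\frac{L_2}{L_1}\|\mathbf e_{t,1}\|^2. \tag{2}$$

As in the analysis of [1], the block model is assumed for the extended input vectors of length $L$.

## III. Convergence of the squared error matrix

The following are Theorems 1 and 2 of [1]. The first concerns inputs with independent entries.

**Theorem 1.** *Let the entries of $\mathbf x_t$ be i.i.d. with mean zero, variance $\sigma_x^2>0$ and $\mathrm{var}(x_{t,i}^2)=c\sigma_x^4<\infty$. Then*

$$\begin{aligned}\mathbf U_{t+1}={}&(1-2\mu\sigma_x^2+2\mu^2\sigma_x^4)\mathbf U_t\\&+\mu^2\sigma_x^4\Big[(c-2)\,\mathrm{diag}(\mathbf U_t)+\Big(\mathrm{Tr}(\mathbf U_t)+\frac{\sigma_z^2}{\sigma_x^2}\Big)I\Big].\end{aligned} \tag{3}$$

*Whenever $0<\mu<2/((L+c)\sigma_x^2)$,*

$$\lim_{t\to\infty}\mathbf U_t=\frac{\mu\sigma_z^2}{2-(L+c)\mu\sigma_x^2}\,I. \tag{4}$$

The second allows any positive definite covariance when the inputs are Gaussian. Its statement uses the function

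$$\phi_c(\mu,\mathbf R)=\mu\,\mathrm{Tr}\big(\mathbf R(2I-c\mu\mathbf R)^{-1}\big)=\sum_{i=1}^L\frac{\mu\lambda_i}{2-c\mu\lambda_i}. \tag{5}$$

Let $\mu^*$ denote the least positive root of $\phi_c(\mu,\mathbf R)=1$. For Gaussian inputs we always take $c=2$.

**Theorem 2.** *Let $\mathbf x_t\sim\mathcal N(\mathbf 0,\mathbf R)$ with $\mathbf R\succ0$. Then*

$$\mathbf U_{t+1}=\mathbf U_t-\mu(\mathbf R\mathbf U_t+\mathbf U_t\mathbf R)+\mu^2\big[2\mathbf R\mathbf U_t\mathbf R+\mathrm{Tr}(\mathbf R\mathbf U_t)\mathbf R+\sigma_z^2\mathbf R\big]. \tag{6}$$

*Whenever $0<\mu<\mu^*$,*

$$\lim_{t\to\infty}\mathbf U_t=\frac{\mu\sigma_z^2}{1-\phi_2(\mu,\mathbf R)}\,(2I-2\mu\mathbf R)^{-1}. \tag{7}$$

Appendix A proves the two theorems together, in the notation

$$\mathbf P=(2I-c\mu\mathbf R)^{-1},\qquad \phi=\phi_c(\mu,\mathbf R),\qquad \mathbf U_\infty=\frac{\mu\sigma_z^2}{1-\phi}\,\mathbf P. \tag{8}$$

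In Theorem 1 we have $\mathbf R=\sigma_x^2I$ and $\phi=L\mu\sigma_x^2/(2-c\mu\sigma_x^2)$. Hence $\mu^*=2/((L+c)\sigma_x^2)$, and $\mathbf U_\infty$ is the right side of (4). Both limit statements therefore say that $\mathbf U_t\to\mathbf U_\infty$ for $0<\mu<\mu^*$.

Keeping track of the two constants in the proof gives a bound at every time.

**Corollary 1.** *In the setting of either theorem, let $0<\mu<\mu^*$ and put*

$$\rho=1-\mu(1-\phi)\min_i\lambda_i(2-c\mu\lambda_i),\qquad K=\max\Big\{2\,\mathrm E\|\mathbf e_0\|^2,\ \frac{\mu\sigma_z^2}{1-\phi}\Big\}.$$

*Then $0\le\rho<1$ and, for all $t\ge0$,*

$$-K\rho^t\mathbf P\preceq\mathbf U_t-\mathbf U_\infty\preceq K\rho^t\mathbf P. \tag{9}$$

For i.i.d. entries, $\rho=1-2\mu\sigma_x^2+(L+c)\mu^2\sigma_x^4$. Taking traces in (3) shows that this is the exact decay factor of $\mathrm{Tr}(\mathbf U_t-\mathbf U_\infty)$. For correlated inputs we do not claim that $\rho$ is optimal.

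It is also known that the range of learning rates cannot be enlarged [3], [4], [7]. We include a proof in Appendix C, because it shows where $\mathbf P$ comes from.

**Proposition 1.** *In the setting of either theorem, if $\sigma_z^2>0$ and $\mathbf U_t$ converges, then $\mu<\mu^*$.*

## IV. Accuracy of delay and extrapolate in finite time

The accuracy results of [1] concern the steady state, and for correlated inputs the time needed to reach it is estimated there by a rule of thumb. Since (9) controls every diagonal entry of $\mathbf U_t$, it gives a guarantee at finite times.

**Corollary 2.** *In the setting of Corollary 1, suppose that $\sigma_z^2>0$, and put*

$$\epsilon_t=\frac{(1-\phi)K}{\mu\sigma_z^2}\,\rho^t,\qquad \beta=\frac{\max_iP_{ii}}{\min_iP_{ii}}.$$

*As soon as $\epsilon_t<1$,*

$$\frac1\beta\cdot\frac{1-\epsilon_t}{1+\epsilon_t}\le\frac{\mathrm E[\hat\Delta_t]}{\mathrm E[\Delta_t]}\le\beta\cdot\frac{1+\epsilon_t}{1-\epsilon_t}. \tag{10}$$

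*Here $\beta=1$ for i.i.d. entries, and $\beta\le1/(1-\mu\lambda_{\max})$ for Gaussian inputs.*

Thus the estimator is accurate in expectation once $\epsilon_t$ is small and, in the correlated case, $\mu\lambda_{\max}$ is small. Both corollaries are proved in Appendix B.

## V. Conclusion

For both input models of [1], convergence of the LMS squared error matrix follows from the fixed-point identity and from order preservation. The argument covers every learning rate below the critical one and bounds the whole matrix at every time. Like the theorems it proves, it relies on independence between input vectors and does not cover overlapping windows of a single input sequence.

## References

[1] Y. Wu, S. Jalali, and C. Nuzman, "On accuracy of delay and extrapolate method in online misalignment estimation."

[2] S. Yamamoto and S. Kitayama, "An adaptive echo canceller with variable step gain method," *IEICE Trans.*, vol. 65, no. 1, pp. 1–8, 1982.

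[3] L. L. Horowitz and K. D. Senne, "Performance advantage of complex LMS for controlling narrow-band adaptive arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, pp. 722–736, 1981.

[4] A. Feuer and E. Weinstein, "Convergence analysis of LMS filters with uncorrelated Gaussian data," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, pp. 222–230, 1985.

[5] J. B. Foley and F. M. Boland, "A note on the convergence analysis of LMS adaptive filters with Gaussian data," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, 1988.

[6] L. Ziyin, K. Liu, T. Mori, and M. Ueda, "Strength of minibatch noise in SGD," arXiv:2102.05375, 2021.

[7] S. Valeyre, "Critical step size of stochastic gradient descent for a linear neuron: an exact solution and the role of the input spectrum," arXiv:2611.30880, 2026.

[8] H. Schneider, "Positive operators and an inertia theorem," *Numer. Math.*, vol. 7, pp. 11–17, 1965.

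[9] A. Défossez and F. Bach, "Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions," arXiv:1412.0156, 2014.

[10] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, and A. Sidford, "A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares)," arXiv:1710.09430, 2017.

[11] D. Zou, J. Wu, V. Braverman, Q. Gu, and S. M. Kakade, "Benign overfitting of constant-stepsize SGD for linear regression," arXiv:2103.12692, 2021.

[12] L. Isserlis, "On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables," *Biometrika*, vol. 12, pp. 134–139, 1918.

## Appendix A: Proof of Theorems 1 and 2

Let $\mathbf x$ be distributed as $\mathbf x_t$. For symmetric $\mathbf S$, define

$$\mathcal T(\mathbf S)=\mathrm E\big[(I-\mu\mathbf x\mathbf x^T)\,\mathbf S\,(I-\mu\mathbf x\mathbf x^T)\big].$$

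If $\mathbf S\succeq0$, the matrix inside the expectation is positive semidefinite. Being linear, $\mathcal T$ therefore preserves the order $\preceq$.

**The recursion.** Since $\mathbf e_t$, $\mathbf x_t$ and $z_t$ are independent and $\mathrm E[z_t]=0$, (1) gives

$$\mathbf U_{t+1}=\mathcal T(\mathbf U_t)+\mu^2\sigma_z^2\mathbf R. \tag{A.1}$$

Put $\kappa=(c-2)\sigma_x^4$ in Theorem 1 and $\kappa=0$ in Theorem 2. Then

$$\mathrm E[x_ix_jx_kx_l]=R_{ij}R_{kl}+R_{ik}R_{jl}+R_{il}R_{jk}+\kappa\,\mathbb 1\{i=j=k=l\}.$$

Indeed, for i.i.d. entries both sides are $0$ if some index occurs only once, $\sigma_x^4$ if the indices form two distinct pairs, and $(c+1)\sigma_x^4$ if all four agree. The Gaussian case, which is Isserlis' formula [12], follows by multilinearity on writing $\mathbf x=\mathbf R^{1/2}\mathbf g$, where $\mathbf g$ has i.i.d. standard normal entries.

Multiplying by $S_{kl}$ and summing over $k,l$ evaluates $\mathrm E[\mathbf x\mathbf x^T\mathbf S\mathbf x\mathbf x^T]$, and so

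$$\mathcal T(\mathbf S)=\mathbf S-\mu(\mathbf R\mathbf S+\mathbf S\mathbf R)+\mu^2\big[2\mathbf R\mathbf S\mathbf R+\mathrm{Tr}(\mathbf R\mathbf S)\mathbf R+\kappa\,\mathrm{diag}(\mathbf S)\big]. \tag{A.2}$$

Together with (A.1), this proves (3) and (6).

**The fixed point.** On the interval of $\mu\ge0$ where $c\mu\lambda_{\max}<2$, the sum (5) increases strictly and continuously from $0$ to $\infty$. Hence, for $\mu>0$,

$$\mu<\mu^*\iff 2I-c\mu\mathbf R\succ0\ \text{ and }\ \phi<1. \tag{A.3}$$

Assume that $\mu<\mu^*$. The matrix $\mathbf P\succ0$ of (8) commutes with $\mathbf R$. Also $\kappa\,\mathrm{diag}(\mathbf P)=(c-2)\mathbf R^2\mathbf P$, since in Theorem 1 the matrices are scalar and in Theorem 2 both sides vanish. Thus (A.2) gives

$$\boxed{\ \mathcal T(\mathbf P)=\mathbf P-\mu\mathbf R(2I-c\mu\mathbf R)\mathbf P+\mu\phi\,\mathbf R=\mathbf P-\mu(1-\phi)\mathbf R.\ } \tag{A.4}$$

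Multiplying by $\mu\sigma_z^2/(1-\phi)$ shows that $\mathbf U_\infty$ is a fixed point of (A.1). Consequently $\mathbf U_{t+1}-\mathbf U_\infty=\mathcal T(\mathbf U_t-\mathbf U_\infty)$.

**Convergence.** By (A.4), $\mathcal T(\mathbf P)\prec\mathbf P$, so $\mathcal T(\mathbf P)\preceq\rho\mathbf P$ for some $\rho\in[0,1)$. Since $\mathbf P\succ0$, there is a $K\ge0$ with $-K\mathbf P\preceq\mathbf U_0-\mathbf U_\infty\preceq K\mathbf P$. Applying the order-preserving map $\mathcal T$ repeatedly yields

$$-K\rho^t\mathbf P\preceq\mathbf U_t-\mathbf U_\infty\preceq K\rho^t\mathbf P.$$

Hence $\mathbf U_t\to\mathbf U_\infty$, which is (4) and (7). □

## Appendix B: Proof of Corollaries 1 and 2

For Corollary 1, we check that the stated constants are admissible in the last step of Appendix A. Let $\gamma=\min_i\lambda_i(2-c\mu\lambda_i)>0$. Comparing eigenvalues in a common eigenbasis gives $\mathbf R\succeq\gamma\mathbf P$. By (A.4),

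$$0\preceq\mathcal T(\mathbf P)\preceq\big(1-\mu(1-\phi)\gamma\big)\mathbf P=\rho\mathbf P,$$

and in particular $0\le\rho<1$. Since $\mathbf P\succeq I/2$, we have $0\preceq\mathbf U_0\preceq\mathrm E\|\mathbf e_0\|^2\,I\preceq K\mathbf P$. Also $0\preceq\mathbf U_\infty\preceq K\mathbf P$. Therefore $-K\mathbf P\preceq\mathbf U_0-\mathbf U_\infty\preceq K\mathbf P$, and (9) follows.

For Corollary 2, rewrite (9) as

$$(1-\epsilon_t)\mathbf U_\infty\preceq\mathbf U_t\preceq(1+\epsilon_t)\mathbf U_\infty.$$

When $\epsilon_t<1$, the diagonal entries of $\mathbf U_t$ are positive, and the ratio of any two is at most $\beta(1+\epsilon_t)/(1-\epsilon_t)$. By (2), $\mathrm E[\hat\Delta_t]/\mathrm E[\Delta_t]$ is the average of the first $L_1$ of these entries divided by the average of the last $L_2$. This proves (10). Finally, $\mathbf P$ is scalar for i.i.d. entries, and $I\preceq2\mathbf P\preceq(1-\mu\lambda_{\max})^{-1}I$ for Gaussian inputs, which gives the claims about $\beta$. □

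## Appendix C: Proof of Proposition 1

The limit $\mathbf U\succeq0$ is a fixed point of (A.1). Let $\mathbf v_1,\dots,\mathbf v_L$ be orthonormal eigenvectors of $\mathbf R$, chosen to be the coordinate vectors in the setting of Theorem 1. Put $u_i=\mathbf v_i^T\mathbf U\mathbf v_i\ge0$ and $\xi=\sigma_z^2+\mathrm{Tr}(\mathbf R\mathbf U)>0$. By (A.2), the fixed-point equation in the direction $\mathbf v_i$ reads

$$(2-c\mu\lambda_i)\,u_i=\mu\xi. \tag{C.1}$$

Thus $2-c\mu\lambda_i>0$ for every $i$. Moreover $\mathrm{Tr}(\mathbf R\mathbf U)=\sum_i\lambda_iu_i=\phi\xi$, so $(1-\phi)\xi=\sigma_z^2>0$. By (A.3), $\mu<\mu^*$. □

Equation (C.1) is what suggests the choice $\mathbf P=(2I-c\mu\mathbf R)^{-1}$.

## Appendix D: Comparison with earlier proofs

The proofs in [1], in [7] and in Appendix A all begin with a fourth-moment calculation. The table lists the work that remains afterwards. Here $\mathbf M$ is the $L\times L$ matrix that propagates the diagonal of $\mathbf U_t$ in the eigenbasis of $\mathbf R$.

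| Task | Wu, Jalali and Nuzman [1] | Valeyre [7] | Appendix A |
|---|---|---|---|
| Reduce to $\mathbf M$ | Change of basis | Change of basis | Not needed |
| Bound its spectrum below | Gershgorin's theorem and a maximization | Positive definiteness of $\mathbf M$ | Not needed |
| Bound its spectrum above | Rank-one inverse formula and continuity of eigenvalues | Congruence to a rank-one perturbation of $I$ | Not needed |
| Identify the limit | Rank-one inverse formula | Solution of the stationary equations | Identity (A.4) |
| Deduce convergence | Powers of $\mathbf M$ | Powers of $\mathbf M$ | (A.4) and order preservation |
| Off-diagonal entries | Two further estimates | Not treated | Already included |

The argument of [7] is complete for its own purpose, but it needs two additions to give Theorems 1 and 2. The first is decay of the off-diagonal entries, on which the errors of the individual filter taps depend when the inputs are correlated. The second is another lower bound on the spectrum for non-Gaussian inputs, which [7] discusses in a remark. For example, with $L=2$, independent $\pm1$ entries and $\mu=0.9<\mu^*=1$, the matrix $\mathbf M=(1-2\mu)I+\mu^2\mathbf 1\mathbf 1^T$ has the eigenvalue $-0.8$, so it is not positive definite. Neither issue arises in Appendix A.

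Contraction of the unweighted mean squared error, as in [10], amounts to using $I$ in place of $\mathbf P$. That argument is also short, but it cannot give Theorem 2 in full. For Gaussian inputs, (A.2) shows that $\mathcal T(I)\prec I$ exactly when

$$\mu<\mu_0:=\frac{2}{\mathrm{Tr}(\mathbf R)+2\lambda_{\max}}.$$

By (5), $\phi_2(\mu_0,\mathbf R)\le\mu_0\mathrm{Tr}(\mathbf R)/(2-2\mu_0\lambda_{\max})=1$, with equality only for scalar $\mathbf R$. For every other covariance $\mu_0<\mu^*$, and the choice of $\mathbf P$ closes this gap.
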